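**Optimality of the natural closure and linear topologies for monotone operators**

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that Penot's natural closure of a monotone operator on a Banach space $X$ is the intersection of the finite unions of maximal monotone operators which contain it. Hence it is the largest topological closure which preserves monotonicity. We then consider the vector space topologies on $X\times X^*$ which are coarser than the norm topology and in which all convex subdifferentials have closed graphs. In each of them the sequential closure of a monotone operator is just its norm closure. One of them has more convergent sequences than the norm topology if and only if $X$ contains a complemented copy of $\ell^2$. We also show that all convex subdifferentials are norm $\times$ Mackey closed if and only if $X$ is reflexive.

Key words: complemented subspace, Mackey topology, monotone operator, natural closure, natural topology, subdifferential.

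Mathematics Subject Classification: 47H05, 46B20, 46A20

## 1 Introduction

A simple way of enlarging a monotone operator $T\subset X\times X^*$ is to take its closure. The topology should be coarse, so that many points are added, but the closure has to remain monotone. The obvious candidates fail. Borwein, Fitzpatrick and Girgensohn [2, Theorem 3] showed that on every infinite dimensional Banach space there is a subdifferential whose graph is not closed for the product of the norm topology with the bounded weak\* topology. The graph of a maximal monotone operator is norm $\times$ weak\* closed when the domain has interior points ([3, Corollary 3.4]; see also [18]), but the operators one wishes to enlarge often lack such points.

Penot [13] responded by adding the continuity of the coupling $(x,x^*)\mapsto\langle x^*,x\rangle$ to the weak $\times$ weak\* topology. The resulting *natural topology* is coarser than the one used by Gossez [7], and it also occurs in Visintin's work on structural stability [17]. It preserves monotonicity. In [13], maximality of the natural closure is the assumption under which several generalized sums and compositions agree, where [12] assumed maximality of the norm closure. In infinite dimensions, however, the natural topology is not a vector space topology. Two questions arise. Can another topology give a still larger monotone closure? Can a linear topology do the same work?

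The first question has a negative answer in every Banach space (section 2). Martínez-Legaz and Svaiter [10] identified the intersection of the maximal monotone extensions of $T$ with its monotone bipolar. We show that if finite unions of maximal monotone operators are allowed, the intersection is exactly the natural closure. For cyclically monotone $T$ one may use subdifferentials only. In dimension $n$, unions of $n+1$ maximal monotone operators suffice, and this number is optimal.

The second question occupies most of the paper. We consider vector space topologies on $X\times X^*$, coarser than the norm topology, in which all subdifferentials are closed. They need not be locally convex, metrizable or of product form. In section 3 we show that a monotone sequence which converges in such a topology converges in norm. Other sequences can behave differently, as the Minty parametrization [11] suggests in Hilbert spaces. In section 4 we prove that this is the only source of examples: up to a subsequence, a scalar factor and a norm null perturbation, every normalized null sequence has the form $(a_n,-a_n^*)$, where $(a_n,a_n^*)$ is the biorthogonal system of a complemented copy of $\ell^2$. Thus a strictly coarser norm can keep all maximal monotone graphs closed when $X=L^p[0,1]$, $1<p<\infty$, but not when $X=\ell^p$, $p\ne2$.

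Section 5 is devoted to product topologies. We extend the non-closedness theorem of [2] to every product of vector space topologies coarser than the norms which has a convergent sequence that is not norm convergent. In nonreflexive spaces we also extend it to the Mackey topology, which sequences do not always distinguish from the norm topology. Finally, assuming the existence of a P-point, we show that it does not extend to every locally convex topology on $X^*$ strictly coarser than the norm topology.

## 2 The natural closure is the largest closure

Throughout, $X\neq\{0\}$ is a real Banach space and $Z:=X\times X^*$ carries the norm $(\|x\|^2+\|x^*\|^2)^{1/2}$. Operators are identified with their graphs. For $z=(x,x^*)$ and $w=(u,u^*)$ we set
$$c(z):=\langle x^*,x\rangle,\qquad z\cdot w:=\langle x^*,u\rangle+\langle u^*,x\rangle .$$
Then
$$c(z+w)=c(z)+z\cdot w+c(w),\qquad |c(z)|\le\tfrac12\|z\|^2,\qquad \|z\|=\sup_{\|w\|\le1}z\cdot w .$$
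The functions $z\mapsto z\cdot w$ generate the weak $\times$ weak\* topology $\sigma$. Together with $c$ they generate the natural topology $\nu$, which is Hausdorff and translation invariant. We write $\overline T$ for the $\nu$-closure of $T$.

A set $T\subset Z$ is monotone if $c(z-z')\ge0$ for $z,z'\in T$. It is cyclically monotone if $\sum_{i=1}^m\langle x_i^*,x_{i+1}-x_i\rangle\le0$ whenever $(x_i,x_i^*)\in T$ and $x_{m+1}=x_1$. A *subdifferential* is the subdifferential of a proper lower semicontinuous convex function on $X$. Every cyclically monotone set is contained in a subdifferential [14], subdifferentials are maximal monotone [15], and maximal monotone operators are $\nu$-closed [13, Proposition 2].

**Definition 1** *A topology on $Z$ is admissible if every maximal monotone operator is closed. It is $\partial$-admissible if every subdifferential is closed.*

Since monotone operators have maximal monotone extensions, a topology is admissible exactly when the closure of every monotone operator is monotone.

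**Theorem 2** *(a) If $T$ is monotone, then $\overline T$ is the intersection of the finite unions of maximal monotone operators which contain $T$.*

*(b) If $T$ is cyclically monotone, then $\overline T$ is the intersection of the finite unions of subdifferentials which contain $T$.*

The proof uses the following lemma. For finite dimensional subspaces $F\subset X$ and $G\subset X^*$, let $|x^*|_F$ be the norm of the restriction of $x^*$ to $F$, and let $|x|_G$ be the norm of $x$ as a functional on $G$.

**Lemma 3** *Suppose the pairing between $F$ and $G$ has rank at least $2$. Then there are $\gamma\in(0,1]$ and a finite set $Y\subset F\times G$, on which $c=-1$, such that for every $(x,x^*)\in Z$ some $(u,u^*)\in Y$ satisfies*
$$\langle x^*,u\rangle\le-\gamma|x^*|_F,\qquad \langle u^*,x\rangle\le-\gamma|x|_G. \tag{1}$$

Proof. Let $\varphi\in F^*$ and $\psi\in G^*$ have norm one. Suppose $c\ge0$ on $\{\varphi<0\}\times\{\psi<0\}$, hence on its closure. Testing with $\pm u$ for $u\in\ker\varphi$, we see that $G$ annihilates $\ker\varphi$, contrary to the rank assumption. So, after scaling, some $(u,u^*)\in F\times G$ satisfies $\varphi(u)<0$, $\psi(u^*)<0$ and $c(u,u^*)=-1$. The same pair works, with a uniform margin, near $(\varphi,\psi)$. The conclusion follows from the compactness of the two unit spheres and from homogeneity. □

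Proof of Theorem 2. The finite unions in question are $\nu$-closed, so they contain $\overline T$. Conversely, after a translation, suppose $0\notin\overline T$. We have to cover $T$ by finitely many operators of the required kind, none containing $0$.

Let $M\supset T$ be maximal monotone, with $M=\partial f$ in case (b). If $0\notin M$ we are done. So assume $0\in M$, whence $c\ge0$ on $T$. A monotone operator containing a point $w$ with $c(w)<0$ does not contain $0$. It therefore suffices to cover $T$ by finitely many sets $S$, each of which remains monotone, or cyclically monotone in case (b), when some such $w$ is adjoined.

Suppose $\dim X\ge2$. As $0\notin\overline T$, there are $F,G$ as in Lemma 3 and $\varepsilon\in(0,1)$ such that
$$c(z)+|x|_G+|x^*|_F\ge\varepsilon\qquad\text{for all } z=(x,x^*)\in T.$$
Set $t:=\gamma\varepsilon/2$. For $y=(u,u^*)\in Y$ let $T_y$ be the set of $z\in T$ satisfying (1). These sets cover $T$, and
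$$c(z)-t\,z\cdot y\ge t\gamma\varepsilon=2t^2\qquad(z\in T_y). \tag{2}$$
Since $c(ty)=-t^2$, we get $c(z-ty)\ge0$ on $T_y$. This proves (a).

In case (b) we may assume $f(0)=0$, so that $0\le f(x)\le c(z)$ for $z\in T$. On $T_y$ the functions
$$\alpha(z):=c(z)-f(x)-t\langle x^*,u\rangle,\qquad \beta(z):=f(x)-t\langle u^*,x\rangle$$
are nonnegative, and $\alpha+\beta\ge2t^2$ by (2). Thus $T_y$ is the union of its subsets $\{\alpha\ge t^2\}$ and $\{\beta\ge t^2\}$. Let $S$ be one of them. To see that $S\cup\{ty\}$ is cyclically monotone, it is enough to consider a cycle $ty,z_1,\dots,z_m$ with $z_i=(x_i,x_i^*)\in S$. Its sum is at most
$$\langle tu^*,x_1-tu\rangle+f(x_m)-f(x_1)+\langle x_m^*,tu-x_m\rangle=t^2-\beta(z_1)-\alpha(z_m)\le0 .$$

If $\dim X=1$, every maximal monotone operator is a subdifferential, and both assertions follow from the next proposition. □

**Proposition 4** *If $\dim X=n$, Theorem 2(a) holds with unions of at most $n+1$ operators. If $\dim X\ge n\geq 1$, it fails with unions of at most $n$ operators.*

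Proof. Let $X=\mathbb R^n$ be Euclidean. As above, we may assume that $c(z)\ge0$ and $\|z\|\ge2\varepsilon>0$ on $T$. Since $\|z\|^2=2c(z)+\|x-x^*\|^2$, each $z\in T$ satisfies $c(z)\ge\varepsilon^2$ or $\|x-x^*\|\ge\varepsilon$. Let $b_0,\dots,b_n$ be the vertices of a regular simplex inscribed in the unit sphere. Put $t:=\varepsilon/n$ and $w_k:=t(b_k,-b_k)$. Then $c(w_k)<0$, and for $z\in T$
$$\max_k c(z-w_k)\ge c(z)+\frac tn\|x-x^*\|-t^2\ge0 .$$
So the $n+1$ sets $\{z\in T:c(z-w_k)\ge0\}$ give the required cover.

For the second assertion, let $\Sigma$ be the unit sphere of an $n$-dimensional subspace and let $T:=\Sigma\times\{0\}$. This set is compact, so $0\notin\overline T$. Suppose $T\subset M_1\cup\dots\cup M_n$, with $M_k$ maximal monotone and $0\notin M_k$. Each $M_k^{-1}(0)$ is closed, convex and misses $0$, so some $x_k^*\in X^*$ is positive on it. There is $x\in\Sigma$ annihilated by $x_1^*,\dots,x_{n-1}^*$ with $\langle x_n^*,x\rangle\le0$. Then $(x,0)$ lies in no $M_k$, a contradiction. □

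Theorem 2 and the admissibility of $\nu$ give a description of all admissible topologies.

**Corollary 5** *A topology $\tau$ on $Z$ is admissible (resp. $\partial$-admissible) if and only if $\mathrm{cl}_\tau T\subset\overline T$ for every monotone (resp. cyclically monotone) $T$.*

In particular, if $T$ is monotone and its closure in some admissible topology is maximal monotone, then this closure is $\overline T$. So the maximality assumption on the natural closure of a sum or a composition in [13, Corollaries 13 and 26, Theorem 36] cannot be weakened by choosing another admissible topology.

We shall use Corollary 5 in the following form.

**Corollary 6** *Let $\tau$ be $\partial$-admissible. Then points are $\tau$-closed. If $T$ is cyclically monotone and $c\ge1$ on $T$, then $0\notin\mathrm{cl}_\tau T$.*

## 3 Null sequences in a linear topology

By a *linear topology* on a Banach space we mean a vector space topology coarser than the norm topology, possibly equal to it. In this section $\tau$ is a $\partial$-admissible linear topology on $Z$. It is Hausdorff by Corollary 6.

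For a finite dimensional subspace $F\subset Z$, let $F^\perp:=\{z:z\cdot w=0\text{ for all }w\in F\}$. The seminorm $\mathrm{dist}(\cdot,F^\perp)$ depends on finitely many $\sigma$-continuous functionals, so it is $\sigma$-continuous.

**Lemma 7** *Every finite dimensional subspace $F\subset Z$ is contained in a finite dimensional subspace $\widehat F$ with the following property. For each nonzero $d\in\widehat F^\perp$ there is $w\in F^\perp$ with $d\cdot w=1$ and $\|w\|\le4/\|d\|$.*

Proof. Adjoin to $F$ finitely many unit vectors $v_i$ such that $\max_i y\cdot v_i\ge\|y\|/2$ for $y\in F$. For $d\in\widehat F^\perp$ and $y\in F$ we get $\|d-y\|\ge\|y\|/2$, hence $\|d\|\le3\,\mathrm{dist}(d,F)$. The pairing embeds $Z$ isometrically in $Z^*$. By the Hahn–Banach theorem, the norm of $d$ as a functional on $F^\perp$ is therefore $\mathrm{dist}(d,F)$. □

The next proof adapts the idea behind the examples of [2]: large multiples of weakly small vectors are paired with vectors of small norm, on infinitely many scales.

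**Lemma 8** *For every $\theta>0$ there is $\eta>0$ such that no sequence $(D_j)$ of bounded subsets of $Z$ has all the following properties:*

*(i) every $\tau$-neighborhood of $0$ contains some $D_j$;*

*(ii) $0\in\mathrm{cl}_\sigma D_j$ for every $j$;*

*(iii) $\|d\|\ge\theta$ and $c(d)\ge-\eta$ for every $j$ and every $d\in D_j$.*

Proof. Otherwise, for each integer $k\ge17/\theta$ there is such a sequence $(D_{k,j})_j$ with $\eta=1/(2k^2)$. Enumerate the pairs $(k,j)$. We construct inductively one point $p_n=(x_n,x_n^*)$ for each pair.

Let $(k,j)$ be the $n$-th pair and let $F$ be spanned by the vectors $(x_m,0)$ and $(0,x_m^*)$, $m<n$. By (ii), $D_{k,j}$ has points arbitrarily close in norm to $\widehat F^\perp$. Since $c$ is uniformly continuous on bounded sets, there is $d\in\widehat F^\perp$ with
$$\mathrm{dist}(d,D_{k,j})<k^{-2},\qquad\|d\|\ge\theta/2,\qquad c(d)\ge-k^{-2}.$$
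Take $w$ as in Lemma 7, so that $\|w\|\le8/\theta$, and put $p_n:=kd+3w/k$. Then $p_n\in F^\perp$ and
$$c(p_n)\ge-1+3-\frac{288}{k^2\theta^2}\ge1,\qquad \mathrm{dist}(p_n,kD_{k,j})<\frac{1+24/\theta}{k}. \tag{3}$$

By construction $\langle x_m^*,x_n\rangle=0$ for $m\ne n$. Hence $T:=\{p_n:n\geq 1\}$ is contained in the subdifferential of $\sup_n\langle x_n^*,\cdot\rangle$.

Let $W$ be a $\tau$-neighborhood of $0$. Choose $k$ so that $W$ contains the ball of radius $(1+24/\theta)/k$, and then $j$ so that $kD_{k,j}\subset W$. By (3), $T$ meets $W+W$. Thus $0\in\mathrm{cl}_\tau T$, contrary to Corollary 6. □

**Proposition 9** *Every bounded $\tau$-null sequence is weakly null in the Banach space $Z$. Moreover, there is $\eta>0$ such that $\limsup_n c(z_n)\le-\eta$ for every $\tau$-null sequence $(z_n)$ of unit vectors.*

Proof. Let $(z_n)$ be $\tau$-null with $\|z_n\|\le1$. Let $\zeta\in Z^{**}$ be its weak\* limit along a free ultrafilter $\mathcal U$. For the first assertion we must show that $\zeta=0$. We use iterated limits, as in the spreading models of Brunel and Sucheston [5].

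Fix $k\ge1$ and put
$$d(n_1,\dots,n_{2k}):=\frac1k\sum_{i=1}^kz_{n_i}-\frac1k\sum_{i=k+1}^{2k}z_{n_i}.$$
Write $\mathrm{Lim}$ for $\lim_{n_1,\mathcal U}\cdots\lim_{n_{2k},\mathcal U}$, which is the limit along an ultrafilter on $\mathbb N^{2k}$. The coefficients of $d$ have sum $0$, and their squares have sum $2/k$. Hence $\mathrm{Lim}\,d\cdot w=0$ for all $w\in Z$. With $\alpha:=\lim_{\mathcal U}c(z_n)$ and $\beta:=\lim_{m,\mathcal U}\lim_{n,\mathcal U}z_m\cdot z_n$, we also get
$$\mathrm{Lim}\,c(d)=\frac{2\alpha-\beta}{k}\ge-\frac2k .$$

We claim that $\theta_k:=\mathrm{Lim}\,\|d\|$ tends to $0$. Given $\theta>0$, take $\eta$ from Lemma 8, and suppose $\theta_k>\theta$ for some $k>2/\eta$. Let $D_j$ consist of the vectors $d(n_1,\dots,n_{2k})$ with all $n_i\ge j$ which satisfy $\|d\|\ge\theta$ and $c(d)\ge-\eta$. The corresponding tuples form a member of the ultrafilter, so (ii) holds. Property (i) holds because $k$ is fixed and $(z_n)$ is $\tau$-null. This contradicts Lemma 8 and proves the claim.

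The norm of $Z^{**}$ is weak\* lower semicontinuous. Applying this to the last $k$ limits gives
$$\mathrm{Lim}\,\Big\|\frac1k\sum_{i=1}^kz_{n_i}-\zeta\Big\|\le\theta_k .$$
So for all $k$ and $j$ some average $y_{k,j}$ of $k$ terms with indices at least $j$ satisfies $\|y_{k,j}-\zeta\|\le\theta_k+1/k$. In particular $\zeta\in Z$. Given a $\tau$-neighborhood $W$ of $0$, choose $k$ so that $\zeta-y_{k,j}\in W$ for all $j$, and then $j$ so that $y_{k,j}\in W$. Then $\zeta\in W+W$. As $\tau$ is Hausdorff, $\zeta=0$.

Finally, let $\eta$ correspond to $\theta=1$ in Lemma 8, and let $\|z_n\|=1$ for all $n$. If $c(z_n)\ge-\eta$ infinitely often, then the sets $D_j:=\{z_n:n\ge j,\ c(z_n)\ge-\eta\}$ contradict that lemma. □

**Corollary 10** *Let $\tau$ be a $\partial$-admissible linear topology and let $T$ be monotone. Every $\tau$-convergent sequence in $T$ converges in norm. Hence the sequential $\tau$-closure of $T$ is its norm closure.*

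Proof. If such a sequence $(z_n)$ were not norm Cauchy, there would be $m_j,n_j\to\infty$ with $\inf_j\|z_{m_j}-z_{n_j}\|>0$. After normalization these differences form a $\tau$-null sequence of unit vectors on which $c\ge0$, contrary to Proposition 9. The norm limit and the $\tau$-limit agree because $\tau$ is Hausdorff. □

**Example.** Let $X$ be infinite dimensional and let $T:=\{(0,x^*):\|x^*\|\ge1\}$. By Corollary 10, $T$ is sequentially closed in every $\partial$-admissible linear topology. The Josefson–Nissenzweig theorem [6, Chapter XII] provides a weak\* null sequence $(x_n^*)$ of unit vectors. For any $x^*$, the points $(0,x^*+(1+\|x^*\|)x_n^*)$ of $T$ converge naturally to $(0,x^*)$. So the sequential natural closure of $T$ is the maximal monotone operator $\{0\}\times X^*$. □

## 4 Linear topologies and Hilbertian subspaces

We now determine, up to subsequences, which sequences can tend to $0$ in an admissible linear topology. Let $(e_k)$ be the unit vector basis of $\ell^2$.

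**Theorem 11** *For a sequence $(z_n)$ of unit vectors of $Z$ the following assertions are equivalent.*

*(a) Some subsequence tends to $0$ in a $\partial$-admissible linear topology.*

*(b) Some subsequence tends to $0$ for a continuous norm on $Z$ whose topology is admissible.*

*(c) There are bounded linear maps $A:\ell^2\to X$ and $B:X\to\ell^2$ with $BA=\mathrm{Id}$, a number $\lambda>0$ and a subsequence such that*
$$\|z_{n_k}-\lambda(Ae_k,-B^Te_k)\|\to0 .$$

We need a combinatorial property of weakly null sequences due to Lopez-Abad and Todorcevic [9], of which we include a proof. A *front* on an infinite set $I\subset\mathbb N=\{1,2,\dots\}$ is a family $\mathcal S$ of nonempty finite subsets of $I$ such that no member is a proper initial segment of another and every infinite subset of $I$ has an initial segment in $\mathcal S$.

**Lemma 12** *Let $(d_n)$ be weakly null in a Banach space $E$, let $\mathcal S$ be a front on $I$, and let $\varphi_s$, $s\in\mathcal S$, lie in the unit ball of $E^*$. Then there is an infinite $J\subset I$ such that*
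$$\sum_{n\in J\setminus s}|\varphi_s(d_n)|\le1\qquad\text{for all } s\in\mathcal S \text{ with } s\subset J .$$

Proof. Let $\mathcal T$ be the tree of initial segments of members of $\mathcal S$, including $\emptyset$. It has no infinite branch. If $t\in\mathcal T\setminus\mathcal S$, then $t\cup\{n\}\in\mathcal T$ for every $n\in I$ beyond $t$. Fix a free ultrafilter $\mathcal U$ on $I$. By well-founded recursion define $\varphi_t$, for $t\in\mathcal T\setminus\mathcal S$, as the weak\* limit of $\varphi_{t\cup\{n\}}$ along $\mathcal U$.

Choose $n_1<n_2<\cdots$ in $I$ so that, for every $t\in\mathcal T$ contained in $\{n_1,\dots,n_{j-1}\}$,
$$|\varphi_t(d_{n_j})|\le4^{-j},\qquad\text{and}\qquad|(\varphi_{t\cup\{n_j\}}-\varphi_t)(d_{n_i})|\le4^{-j}\quad\text{if }t\notin\mathcal S,\ i<j .$$
This is possible because each of the finitely many conditions on $n_j$ holds on a member of $\mathcal U$.

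Let $J:=\{n_j:j\ge1\}$, let $s\in\mathcal S$ be contained in $J$, and let $n_i\notin s$. Start from $t=s\cap\{n_1,\dots,n_{i-1}\}$ and add the remaining elements of $s$ one at a time. This gives $|\varphi_s(d_{n_i})|\le\sum_{j\ge i}4^{-j}$. It remains to sum over $i$. □

Proof of Theorem 11. Clearly (b) implies (a).

(a) $\Rightarrow$ (c). Let $\tau$ be the topology in (a). By Proposition 9 we may assume that $(z_n)$ is $\tau$-null and weakly null, and that $c(z_n)\to-\lambda^2$ with $\lambda>0$. For every finite dimensional $F$ we have $\mathrm{dist}(z_n,F^\perp)\to0$. We can therefore select inductively a subsequence and a norm null perturbation of it in which each term is orthogonal to $(x,0)$ and $(0,x^*)$ for every earlier term $(x,x^*)$. After rescaling we obtain vectors $d_k=(a_k,-a_k^*)$ with
$$\langle a_k^*,a_l\rangle=\delta_{kl},\qquad\|z_{n_k}-\lambda d_k\|\to0 .$$
The sequence $(d_n)$ is $\tau$-null, weakly null, and bounded by some $C$.

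Let $V$ be either $X\times\{0\}$ or $\{0\}\times X^*$. We claim that every infinite $I\subset\mathbb N$ has an infinite subset $L$ such that
$$\sup\Big\{\sum_{n\in L}(h\cdot d_n)^2:\ h\in V,\ \|h\|\le1\Big\}<\infty. \tag{4}$$

Suppose this fails for $I$. Consider the nonempty finite sets $s\subset I$ for which there is $h_s\in V$ with
$$\|h_s\|\le1,\qquad\sum_{n\in s}(h_s\cdot d_n)^2>\min s .$$
Those having no proper initial segment with this property form a front $\mathcal S$ on $I$. Let $J$ be given by Lemma 12 for the functionals $z\mapsto h_s\cdot z$.

Let $V_0$ be the space of all $h\in V$ for which $\alpha(h):=(h\cdot d_n)_{n\in J}$ is finitely supported. For $h\in V_0$ put
$$(x_h,x_h^*):=2h+\sum_{n\in J}(h\cdot d_n)\,d_n .$$
For either choice of $V$, biorthogonality gives
$$\langle x_{h'}^*,x_h\rangle=\sum_{n\in J}(h\cdot d_n)(h'\cdot d_n)\qquad(h,h'\in V_0).$$
Along a cycle $h_1,\dots,h_m,h_{m+1}=h_1$ we thus have
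$$\sum_i\langle x_{h_i}^*,x_{h_{i+1}}-x_{h_i}\rangle=-\frac12\sum_i\|\alpha(h_{i+1})-\alpha(h_i)\|_2^2\le0 .$$
So $T:=\{(x_h,x_h^*):h\in V_0,\ \|\alpha(h)\|_2\ge1\}$ is cyclically monotone, and $c\ge1$ on $T$.

Let $W$ be a $\tau$-neighborhood of $0$. Choose balanced $\tau$-neighborhoods $W_0,W_1,\dots$ of $0$ with $W_0+\dots+W_m\subset W$ for all $m$. Choose $l_1<l_2<\cdots$ in $J$ such that $Cd_{l_i}\in W_i$ for $i\ge1$ and $W_0$ contains the closed ball of radius $2(1+C)/\sqrt{l_1}$. Let $s\in\mathcal S$ be an initial segment of $\{l_i:i\ge1\}$.

Let $g_n$ be whichever of $(-a_n,0)$ and $(0,a_n^*)$ lies in $V$. Then $g_n\cdot d_m=\delta_{nm}$ and $\|g_n\|\le C$. Put
$$h:=\frac1{\sqrt{l_1}}\Big(h_s-\sum_{n\in J\setminus s}(h_s\cdot d_n)\,g_n\Big).$$
By the choice of $J$ the series converges absolutely, and $\|h\|\le(1+C)/\sqrt{l_1}$. The vector $\alpha(h)$ is supported by $s$, its entries are bounded by $C$, and $\|\alpha(h)\|_2>1$. Hence $(x_h,x_h^*)\in T\cap W$. Thus $0\in\mathrm{cl}_\tau T$, which contradicts Corollary 6 and proves the claim.

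Apply the claim successively to the two choices of $V$, and relabel. We get a constant $K$ such that
$$\sum_n\langle a_n^*,x\rangle^2\le K\|x\|^2,\qquad\sum_n\langle x^*,a_n\rangle^2\le K\|x^*\|^2\qquad(x\in X,\ x^*\in X^*).$$
Therefore $Bx:=(\langle a_n^*,x\rangle)_n$ and $A\xi:=\sum_n\xi_na_n$ define bounded maps, and they satisfy (c).

(c) $\Rightarrow$ (b). We carry out Minty's change of variables [11] on the Hilbertian part of $Z$. Define $D:\ell^2\to Z$, $P:Z\to\ell^2$ and $Q:Z\to Z$ by
$$D\xi:=(A\xi,-B^T\xi),\qquad P(x,x^*):=\tfrac12(Bx-A^Tx^*),\qquad Q:=\mathrm{Id}-DP .$$
Then $PD=\mathrm{Id}$, $c(D\xi)=-\|\xi\|_2^2$ and $z\cdot D\xi=-2\langle Pz,\xi\rangle$. Since $PQ=0$, it follows that
$$c(z)=c(Qz)-\|Pz\|_2^2 .$$
The formula
$$q(z):=\|Qz\|+\sum_k2^{-k}|(Pz)_k|$$
defines a continuous norm on $Z$. As $q(De_k)=2^{-k}$, we have $q(z_{n_k})\to0$.

If $c(z)\ge0$, then $\|Pz\|_2\le\|Qz\|$, and so $\|z\|\le(1+\|D\|)\,q(z)$. Consequently a $q$-convergent sequence in a maximal monotone operator $M$ is norm Cauchy. Its norm limit belongs to $M$ and equals its $q$-limit. So $M$ is $q$-closed. □

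**Corollary 13** *The following assertions are equivalent.*

*(a) Some $\partial$-admissible linear topology on $Z$ has a convergent sequence which is not norm convergent.*

*(b) Some norm on $Z$ defines an admissible topology strictly coarser than the usual one.*

*(c) $X$ has a complemented subspace isomorphic to $\ell^2$.*

Proof. Clearly (b) implies (a). Under (a), we obtain a null sequence of unit vectors by translating, passing to a subsequence and normalizing. With $A,B$ as in Theorem 11, $AB$ is a projection onto a copy of $\ell^2$. Under (c), maps $A,B$ with $BA=\mathrm{Id}$ exist, and the norm $q$ above satisfies (b). □

**Example.** The spaces $c_0$, $\ell^p$ for $p\neq2$, $L^1[0,1]$ and $C(K)$ have no complemented copy of $\ell^2$ (see [1]). For them the norm topology is the only metrizable $\partial$-admissible linear topology on $X\times X^*$. For $1<p<\infty$, the Rademacher functions span a complemented copy of $\ell^2$ in $L^p[0,1]$, so a strictly coarser admissible norm exists. By Corollary 10, it gives the same closures of monotone operators as the original norm. □

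## 5 Comparisons with product topologies

For product topologies the Hilbertian exception disappears. It suffices to apply Corollary 10 to $X\times\{0\}$ and $\{0\}\times X^*$.

**Corollary 14** *Let $\tau_1$ and $\tau_2$ be linear topologies on $X$ and $X^*$. If one of them has a convergent sequence which is not norm convergent, then some subdifferential is not $\tau_1\times\tau_2$-closed.*

With the Josefson–Nissenzweig theorem, this contains the result of [2] on the bounded weak\* topology. A finer topology is the Mackey topology $\mu$ on $X^*$, that of uniform convergence on the weakly compact subsets of $X$. It may have the same convergent sequences as the norm, as it does when $X=c_0$, so it needs a separate argument.

**Theorem 15** *All subdifferentials on $X$ are norm $\times\,\mu$ closed if and only if $X$ is reflexive.*

Proof. If $X$ is reflexive, $\mu$ is the norm topology. Suppose it is not. By James' theorem [8] there are bounded sequences $(u_n)$ in $X$ and $(v_m)$ in $X^*$ such that $\langle v_m,u_n\rangle$ equals $1$ for $m\le n$ and $0$ for $m>n$. By Rosenthal's theorem [6, Chapter XI] we may assume that $(u_n)$ is weakly Cauchy or equivalent to the unit vector basis of $\ell^1$.

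In each case we define a closed convex set $C\subset X$. Given $\varepsilon>0$ and an absolutely convex $\mu$-neighborhood $U$ of $0$, we then find $(x,x^*)$ with
$$x\in C,\qquad\|x\|<\varepsilon,\qquad x^*\in U,\qquad\langle x^*,x\rangle=\sup_Cx^*=1. \tag{5}$$
These pairs lie in the subdifferential of the indicator function of $C$, so Corollary 6 gives the result. We use the fact that convex subsets of $X^*$ have the same closures for $\mu$ and for the weak\* topology.

Suppose $(u_n)$ is weakly Cauchy, and let $C$ be the closed convex hull of all the differences $u_n-u_m$. A weak\* cluster point of $(v_m)$ annihilates every $u_n$. After subtracting it, we may assume that $0$ is such a cluster point. Hence there are integers $0=n_0<n_1<\cdots$ and
$$w_i\in2^{-i}U\cap\mathrm{conv}\{v_m:n_{i-1}<m\le n_i\}.$$
The vectors $y_i:=u_{n_{2i-1}}-u_{n_{2i}}$ tend weakly to $0$. So for some $r$ there is $x\in\mathrm{conv}\{y_1,\dots,y_r\}$ with $\|x\|<\varepsilon$. Put
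$$x^*:=\sum_{i=1}^r(w_{2i-1}-w_{2i})\in U.$$
For each $n$ the numbers $\langle w_i,u_n\rangle$ lie in $[0,1]$ and are nonincreasing in $i$. Thus $0\le\langle x^*,u_n\rangle\le1$, and $x^*\le1$ on $C$. Also $\langle x^*,y_i\rangle=1$ for $i\le r$, which gives (5).

Suppose now that $(u_n)$ is an $\ell^1$-sequence. Partition $\mathbb N$ into infinite sets $I_k$, and let $C$ be the closed convex hull of $\{u_n/k:k\ge1,\ n\in I_k\}$. Fix $k>\varepsilon^{-1}\sup_n\|u_n\|$. The Hahn–Banach theorem gives a bounded sequence $(w_m)$ in $X^*$ such that $\langle w_m,u_n\rangle=k$ if $n\in I_k$ and $n\ge m$, and $\langle w_m,u_n\rangle=0$ otherwise. As before, we may assume that $0$ is a weak\* cluster point of $(w_m)$. Then some convex combination $x^*$ of the $w_m$ lies in $U$, and (5) holds with $x=u_n/k$ for large $n\in I_k$. □

These results suggest that the norm topology might be the only $\partial$-admissible product of linear topologies. Our last example shows that this cannot be proved in ZFC, if ZFC is consistent. A free ultrafilter $\mathcal U$ on $\mathbb N$ is a *P-point* if for every sequence $(A_r)$ in $\mathcal U$ there is $A\in\mathcal U$ with all the sets $A\setminus A_r$ finite. P-points exist under the continuum hypothesis [16].

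**Proposition 16** *Suppose a P-point exists, and let $X=\ell^1$. Then there is a locally convex topology $\tau$ on $\ell^\infty$, finer than the weak topology and strictly coarser than the norm topology, such that every subdifferential is norm $\times\,\tau$ closed.*

Proof. Let $\mathcal U$ be a P-point. We first show that for every bounded sequence $(\psi_n)$ in $\ell^1$ there is $A\in\mathcal U$ with
$$\lim_{m,\mathcal U}\ \sup_{n\in A\setminus\{m\}}|\psi_n(m)|=0. \tag{6}$$
For fixed $r$, the sets $G_r(n):=\{m\ne n:|\psi_n(m)|>1/r\}$ have bounded cardinality. By a theorem of de Bruijn and Erdős [4], $\mathbb N$ is then a finite union of sets $E$ such that $G_r(n)\cap E=\emptyset$ for all $n\in E$. One of them, $A_r$, belongs to $\mathcal U$. Take $A\in\mathcal U$ with all $A\setminus A_r$ finite. The supremum in (6) is at most $1/r$ for all but finitely many $m\in A_r$, which proves (6).

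Let $(e_n)$ now denote the coordinate vectors of $\ell^\infty$. Let $\tau$ be generated by the norm continuous seminorms $q$ with $\lim_{\mathcal U}q(e_n)=0$. It is strictly coarser than the norm topology, and it is finer than the weak topology since $(e_n)$ is weakly null. Let $\varepsilon>0$, $A\in\mathcal U$, and let $\omega_n\ge0$ satisfy $\lim_{\mathcal U}\omega_n=0$. Then
$$W(\varepsilon,A,\omega):=\Big\{h+a:\ \|h\|_\infty\le\varepsilon,\ a\text{ finitely supported in }A,\ \sum_n\omega_n|a_n|\le\varepsilon\Big\}$$
is a $\tau$-neighborhood of $0$, because its gauge is one of the generating seminorms.

Let a net $(x_i,x_i^*)$ in $\partial f$ converge for norm $\times\,\tau$. After a translation its limit is $0$. Put $c_i:=\langle x_i^*,x_i\rangle$. If $\liminf_ic_i\le0$, then $0$ is monotonically related to $\partial f$ and so belongs to it. It remains to exclude the other case.

In that case fix $y\in\mathrm{dom}f$. Passing to a tail, we have $c_i\ge\gamma$ for some $\gamma\in(0,1]$, $\|x_i\|\le1$ and $|\langle x_i^*,y\rangle|\le1$. The values $f(x_i)$ are bounded below, and $f(x_i)\le f(y)+c_i+1$. Hence, for some constant $K$,
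$$\langle x_j^*,x_i\rangle\le c_j+f(x_i)-f(x_j)\le Kc_ic_j .$$
With $\varphi_i:=x_i/c_i$ we thus have
$$\|\varphi_i\|\le1/\gamma,\qquad\langle x_j^*,\varphi_j\rangle=1,\qquad\langle x_j^*,\varphi_i\rangle\le Kc_j .$$

Call a sign $\kappa=\pm1$ *small* if $\sup_i(\kappa\varphi_i(n))^+$ tends to $0$ along $\mathcal U$. For a small sign, let $\omega_n^\kappa$ be this supremum and let $A^\kappa:=\mathbb N$. If $\kappa$ is not small, there are $\delta>0$, $A^\kappa\in\mathcal U$ and, for $n\in A^\kappa$, vectors $\psi_n^\kappa$ among the $\varphi_i$ with $\kappa\psi_n^\kappa(n)\ge\delta$. By (6) we may shrink $A^\kappa$ so that
$$\omega_m^\kappa:=\sup\{|\psi_n^\kappa(m)|:n\in A^\kappa\setminus\{m\}\}$$
tends to $0$ along $\mathcal U$.

Take $\varepsilon:=\gamma/4$. Eventually $x_j^*=h+a$, with $h$ and $a$ as in the definition of $W(\varepsilon,A^+\cap A^-,\omega^++\omega^-)$. Then
$$1=\langle h,\varphi_j\rangle+S^++S^-,\qquad S^\kappa:=\sum_{\kappa a_n>0}a_n\varphi_j(n), \tag{7}$$
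and $\langle h,\varphi_j\rangle\le1/4$. If $\kappa$ is small, then $S^\kappa\le\varepsilon\le1/4$. If it is not, then for every $n$ with $\kappa a_n>0$
$$\delta|a_n|\le a_n\psi_n^\kappa(n)\le\langle x_j^*,\psi_n^\kappa\rangle+\varepsilon/\gamma+\varepsilon\le(K+1/\gamma)\,c_j .$$
In that case $S^\kappa\le\delta^{-1}(K+1/\gamma)\|x_j\|$, which is eventually at most $1/4$. So (7) gives $1\le3/4$, a contradiction. □

**Remark.** Proposition 16 concerns subdifferentials only. We do not know whether all maximal monotone operators are closed in that topology, nor whether the P-point can be dispensed with. None of the other results uses this assumption.
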